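# The Number of Communication Rounds Needed to Coordinate a System of Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In model predictive control (MPC) of a system of systems, $M$ subsystems with private convex costs must agree on a few coupled quantities. Existing schemes use either many rounds of short messages or one round of long ones. This paper determines the trade-off for a fixed number of coupling constraints and coordination parameters of any dimension. With messages of polylogarithmic length, the smallest optimality gap attainable in $r$ rounds is $M^{\Theta(2^{-r})}$ times the cost range of one subsystem, for fixed $r$ and large $M$. For a single coupling constraint the exponent is exactly $2^{1-r}$. To come within the cost range of one subsystem, $(1+o(1))\log_2\log_2M$ rounds are necessary and sufficient. Schemes that treat identical subsystems alike, such as dual decomposition, need almost exponentially more. The proposed algorithm sends different random prices to different subsystems and meets the coupling constraints exactly.

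## I. Introduction

Microgrids, wind farms and production sites consist of many locally controlled units that share a few resources. At each sampling instant a coordinator has to divide these resources without access to the local models. Every exchange of messages uses up part of the sampling interval, so the number of exchanges matters as much as the computation.

There are two established approaches. Iterative methods, such as dual decomposition and ADMM [2], use short messages and many rounds. Novoselnik, Spudić and Baotić [1] use a single round, in which each subsystem sends its value function, obtained by parametric programming. For scalar coordination parameters their coordinator then finds the optimum in linear time. They observe that the value functions may be long, and leave the analysis of communication open. Recent work reduces communication through explicit solutions [3] or learned encodings [4]. The underlying question is how much interaction coordination requires.

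This paper shows that the answer is doubly logarithmic in the number of subsystems. The reason is that a large system can answer many questions at once, provided that different subsystems are asked different questions.

The total number of bits needed for convex optimization was studied in [5], [6], and rounds in high dimension in [7]. The closest trade-off is that of Assadi, Karpov and Zhang [8] for low-dimensional linear programs. The dependence on high accuracy in Corollary 1 is of the same kind as theirs. The dependence on $M$ is the new element. Interaction is also known to be necessary for matching markets [9], [10], but there the number of goods grows with the number of participants. Here one divisible good suffices.

Several ideas are borrowed. The algorithm for one constraint adapts the sampling of Floyd and Rivest [11], and doubly logarithmic round counts are familiar from parallel comparison algorithms [12]. Pooling short randomized messages within one round appears in [13], [14]. The lower bound combines round elimination [15] with the difficulty of adding $k$ distributed bits to accuracy $\sqrt k$ [16].

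The contributions are:

- A lower bound for all randomized protocols, valid already for one coupling constraint and scalar parameters.
- A matching algorithm for any fixed number of coupling constraints. It requires neither smoothness nor strong convexity.
- A proof that this speed is unattainable if identical subsystems send identical messages.

Section II states the problem and the results. Sections III and IV give the algorithms, and Section V gives the lower bound. Section VI concludes.

## II. Problem Setup

### Coordination problem

Once the local states have been measured, subsystem $i$ knows its value function $J_i$, a closed convex function on a compact convex set $\mathcal P_i$. The coordination problem is

$$
\min\ \sum_{i=1}^M J_i(\Theta_i)\quad\text{s.t.}\quad \Theta_i\in\mathcal P_i,\qquad \sum_{i=1}^M A_i\Theta_i=0. \tag{1}
$$

The matrices $A_i$ have $m$ rows and are public. This is the problem of [1], with $\Theta_i$ of any dimension and measured from a nominal feasible operating point. Let $\mathbb B$ denote the Euclidean unit ball.

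**Assumption 1.** For some $\kappa\ge1$, all $i$ and all $\lambda\in\mathbb R^m$,

$$
0\le J_i\le1,\qquad \mathbb B\subseteq\mathcal P_i\subseteq\kappa\mathbb B,\qquad \|A_i\|\le1,\qquad \sum_i\|A_i^{\mathrm T}\lambda\|\ge \frac M\kappa\|\lambda\|.
$$

Thus the subsystems have comparable sizes, and each resource is shared by many of them. Throughout, $M\ge4$ and logarithms have base 2. The letters $C,C_1,c_1,\dots$ denote positive constants that depend only on $m$ and $\kappa$. The value of $C$ may change from line to line.

### Communication model

In one *round* the coordinator sends a message to each subsystem, and all subsystems reply simultaneously with at most $B$ bits each. After the last round the coordinator sends a final message, and each subsystem chooses its $\Theta_i$. Shared randomness is allowed. The coordinator's messages are not restricted, although the algorithms below send only a few real numbers for each answer requested. The scheme of [1] has one round.

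A protocol *achieves the gap* $\tau$ if, on every instance, with probability at least $1/2$, its output is feasible for (1) and costs at most $\tau$ more than the optimum. The nominal point achieves the gap $M$.

### Main results

**Theorem 1.** If $M\ge4r$, a protocol with $r\ge1$ rounds can achieve the gap $\tau$ only if

$$
\tau\ \ge\ M^{2^{1-r}}(2rB)^{-Cr}.
$$

**Theorem 2.** The following gaps are achieved with failure probability at most $1/M$.

i) If $m=1$, then $r$ rounds with $B=C\log M$ achieve the gap $CM^{2^{1-r}}\log M$.

ii) For any $m$, let $L=\log(M+1/\tau)$, $B\ge L^C$, $t\ge0$ and $s\ge1$. Then $t+s$ rounds achieve the gap $\tau$ whenever

$$
\tau\ \ge\ M^{C2^{-t}}B^{-s/(2m)}.
$$

For $m=1$, the best gaps after one, two and three rounds of short messages are therefore $M$, $M^{1/2}$ and $M^{1/4}$, up to logarithmic factors.

**Corollary 1.** For $2^{-M}\le\tau\le1$ and $B\ge L^C$, the least number of rounds that achieves the gap $\tau$ is, up to constant factors,

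$$
\log\Big(2+\frac{\log M}{\log B}\Big)+\frac{\log(1/\tau)}{\log B}. \tag{2}
$$

If $\tau=1$ and $B$ is a sufficiently large fixed power of $\log M$, this number is $\log\log M+O(\log\log\log M)$.

*Proof.* In Theorem 2 let $t$ exceed the first term of (2) by a large constant, and take $s=1+\lceil 2m\log(1/\tau)/\log B\rceil$. This gives the upper bounds. The lower bounds are trivial if $r>\min\{B,M/4\}$. Otherwise Theorem 1 gives $2^{1-r}\log M+\log(1/\tau)\le Cr\log B$, which implies both. ∎

Call a protocol *symmetric* if subsystems with identical data always send identical messages. Dual decomposition and ADMM are symmetric when they use a common initialization and deterministic rounding.

**Corollary 2.** If $4r$ divides $M$, a symmetric protocol with $r$ rounds has $\tau\ge M(2rB)^{-Cr}$.

*Proof.* Take $M/(4r)$ copies of an instance with $4r$ subsystems. Each original subsystem can simulate all its copies with one message per round, and then average their outputs. By convexity this achieves the gap $4r\tau/M$ on the small instance. Apply Theorem 1. ∎

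To reach the gap 1 with polylogarithmic messages, symmetric protocols thus need on the order of $\log M/\log\log M$ rounds or more.

## III. Solution Method

Each subsystem first minimizes out the component of $\Theta_i$ in $\ker A_i$. This preserves Assumption 1 and reduces the dimension of $\Theta_i$ to at most $m$.

Let $h$ be a power of two of order $\min\{\tau,1\}/(CM)$. A *bid* of subsystem $i$ is a pair $(\Theta,\gamma)$, where $\Theta\in\mathcal P_i$ has coordinates in $h\mathbb Z$ and $\gamma$ is $J_i(\Theta)$ rounded up to $h\mathbb Z$. A bid takes $O(L)$ bits. All replies will consist of bids.

A convex combination of bids is locally feasible, and its true cost is at most the combined stated cost. Little is lost by allowing only such combinations. Indeed, let $\Theta^\star$ solve (1) and put $\rho=h\sqrt m$. The corners of the lattice cell containing $(1-\rho)\Theta_i^\star$ lie in $(1-\rho)\Theta_i^\star+\rho\mathbb B\subseteq\mathcal P_i$ and cost at most $J_i(\Theta_i^\star)+\rho$. The optimum therefore rises by at most $M(\rho+h)\le\tau/2$. Likewise, the convex hull of the bid points contains $\mathbb B/2$.

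For a price $\lambda\in\mathbb R^m$ define

$$
f_i(\lambda)=\max_{\text{bids }(\Theta,\gamma)}\big(\lambda^{\mathrm T}A_i\Theta-\gamma\big),\qquad F=\sum_if_i .
$$

To *ask* a subsystem at $\lambda$ means to request a maximizing bid. The answer gives $f_i(\lambda)$ and an affine minorant of $f_i$ that is tight at $\lambda$. Each $f_i$ is convex and $\kappa$-Lipschitz, and

$$
\frac{M}{2\kappa}\|\lambda\|-M\ \le\ F(\lambda)\ \le\ \kappa M\|\lambda\|. \tag{3}
$$

Let $\lambda^\star$ minimize $F$, and let $F^\star\in[-M,0]$ be the minimum. By linear programming duality, $-F^\star$ is the optimal cost over combinations of bids. The coordinator first locates the near-optimal prices. It then collects bids there and combines them, as in Dantzig–Wolfe decomposition [17].

## IV. Efficient Coordination Algorithm

We use the following consequence of Chernoff's bounds. Let $Z$ be a sum of independent variables with values in $[0,Y]$. For any fixed $a$, except with probability $M^{-a}$,

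$$
\big|\sqrt Z-\sqrt{\mathbb EZ}\big|\le C\sqrt{YL}, \tag{4}
$$

where $C$ may also depend on $a$. More than $\log M$ randomized rounds are never needed, and (4) is applied at most $M^{O(m)}$ times. All its applications therefore hold together with probability at least $1-1/M$. This event is assumed below.

### A. Single coupling constraint

Let $m=1$, and define the bids with $\tau=1$. The lower convex hull of the points $(A_i\Theta,\gamma)$ of subsystem $i$ consists of line segments. Sort the segments of all subsystems by slope, breaking ties by the index $i$, and join them end to end. The result is the graph of $V(X)$, the least cost of the total output $X=\sum_iA_i\Theta_i$.

A *position* on this graph can be named by its slope, its owner and the owner's output. Given a name, every other subsystem replies with the bid at which it stands at that position. The coordinator thus learns $X$ and an allocation of cost $V(X)$.

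In each of the first $r-1$ rounds the coordinator names a position, beginning with the left end. It also sends each subsystem an independent uniform number from $[-\kappa,\kappa]$. If that number lies in its range of outputs, the subsystem returns the endpoints of the corresponding segment. This *marks* a position. The coordinator can order the marks, and an interval of length $y$ on the $X$-axis contains $y/(2\kappa)$ marks in expectation.

Suppose that the named position has $X=-y\le0$, the other case being symmetric. Put $d=\sqrt{(y+L)L}$. By (4), the number of marks in $[-y,0]$ is within $C_1d$ of $y/(2\kappa)$. Count marks to the right of the named position, and select those of rank $y/(2\kappa)\pm2C_1d$, rounded to integers. If a rank does not exist, use the named position or the right end instead.

The two selected positions enclose $0$. Both lie within $C_2d$ of $0$, because for large $C_2$ an interval of that length adjacent to $0$ contains more than $4C_1d$ marks. Either one is named in the next round. The successive values of $|X|$ satisfy

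$$
y_{t+1}+L\le C\sqrt{(y_t+L)L},\qquad y_0\le\kappa M,
$$

and hence $y_t\le CLM^{2^{-t}}$.

In round $r$ both selected positions are named, and the two allocations are combined so that $X=0$. The function $V$ is convex with values in $[0,M]$, and is defined for $|X|\le M/(2\kappa)$. Hence $V(X)\le V(0)+4\kappa|X|$ on its domain. The gap is at most $CLM^{2^{1-r}}$. For $r=1$ the nominal point suffices. This proves Theorem 2 i).

### B. Multiple coupling constraints

For $m>1$ there is no ordering of the bids. The coordinator tracks the convex sets

$$
K(E)=\{\lambda:F(\lambda)\le F^\star+E\}
$$

instead. They satisfy

$$
\lambda^\star+a\big(K(E)-\lambda^\star\big)\subseteq K(aE),\qquad 0\le a\le1. \tag{5}
$$

The *levels* are the $O(L)$ numbers $2M,M,M/2,\dots$, down to the first one that is at most $\min\{\tau,1\}$.

The coordinator keeps a table of prices with upper bounds $U(\lambda)\ge F(\lambda)$. Initially the table contains the scaled coordinate vectors $\pm e_j/\kappa$, with $U=M$. Put $\omega=6\kappa^2\sqrt m$. A level $E$ is *resolved* if the tabulated prices with $U\le F^\star+E$ have a convex hull whose width, in every direction, is at least $1/\omega$ times that of $K(E)$. By (3), the level $2M$ is resolved at the start. A resolved level stays resolved. The coordinator need not know which levels are resolved, since it treats all of them in parallel.

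At the beginning of a round it forms, for every level $E$,

$$
H=\operatorname{conv}\{\lambda\text{ in the table}:U(\lambda)\le\min U+E\}.
$$

By (3), $H\subseteq8\kappa\mathbb B$. The level is skipped if $H$ has no interior. Otherwise John's ellipsoid theorem gives a point $c$ and a rectangular box $Q_0$, centered at the origin, with $c+Q_0\subseteq H\subseteq c+m^{3/2}Q_0$. Put $Q=4\omega m^{3/2}Q_0$, with half-sides $w_1,\dots,w_m$. All grids below are aligned with $Q$.

If $E$ is resolved, then

$$
c+Q_0\subseteq K(2E)\subseteq c+Q. \tag{6}
$$

Indeed, $F^\star\le\min U\le F^\star+E$. So $H$ lies in $K(2E)$ and contains the hull in the definition of a resolved level. By (5), $K(2E)-K(2E)\subseteq2\omega(H-H)\subseteq Q$.

*Pooling.* Suppose that each item in a list of $n$ items determines numbers $y_1,\dots,y_M\in[0,Y]$, and that $y_i$ can be obtained by asking subsystem $i$. Assign one independent uniform item to each subsystem. For a given item, let $Z$ be $n$ times the sum of the values $y_i$ reported for it. By (4), $Z$ yields an upper bound for $S=\sum_iy_i$ that exceeds $S$ by at most

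$$
C\big(\sqrt{SnYL}+nYL\big). \tag{7}
$$

---

**Algorithm 1** Sampling round, run for all levels $E\ge1$ in parallel

1. Set $\delta=c_1/E$, with $c_1$ small, and $\eta=8\kappa E^{-2m}$.
2. Ask every subsystem at $c$. Let $\ell_i$ be the resulting minorant, and put $g_i=f_i-\ell_i\ge0$.
3. For every power of two $\alpha\in[\delta,1]$:
   - Form the *coarse list*. It consists of the points $x$ of the grid through $c$ with steps $\alpha(w_j+\eta)$ that lie in the box about $c$ with half-sides $w_j+\eta$. Pool the numbers $a_i(x)=\max\{g_i(x)-4\kappa\eta,0\}$.
   - Form the *fine list*. It consists of the pairs $(x,\lambda)$ in which $x$ is a coarse point, $\lambda\in c+Q$, $\|\lambda-x\|\le2\eta$, and $\lambda$ lies on the grid through $x$ with steps $\delta\min\{w_j,\eta\}$. Pool the numbers $g_i(\lambda)-a_i(x)$.
   - For each such pair, tabulate $\lambda$ with the bound $\sum_i\ell_i(\lambda)$ plus the two pooled bounds. Keep the smallest bound for each price.

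---

No question depends on another answer in the same round. Each subsystem is asked at $O(L^2)$ prices and sends $O(L^3)$ bits.

The coarse list has at most $(3/\alpha)^m$ items, with values in $[0,C]$. Since $g_i$ is $2\kappa$-Lipschitz, the values on the fine list lie in $[0,8\kappa\eta]$. That list has at most $CE^{2m}$ items, so its product $nY$ in (7) is bounded by a constant. Directions in which $K(E)$ is already very thin can thus be sampled finely at almost no cost.

**Lemma 1.** Let $E$ be resolved, let $E'\in[1,E]$ be a level, and put

$$
\nu=\frac{\operatorname{vol}(K(E')+\eta\mathbb B)}{\operatorname{vol}(K(E)+\eta\mathbb B)}.
$$

For a sufficiently large $C_3$, a sampling round resolves $E'$ provided that

$$
E'\ge C_3L\sqrt E\,\nu^{-m}. \tag{8}
$$

*Proof.* Write $K'=K(E'/2)$. By (5) and (6), $K'$ contains a translate of $Q_0/(4E)$. For small $c_1$ it therefore contains a set $z_0+8\delta Q$.

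By (5) and (6) again, $K'+\eta\mathbb B$ fills at least a fraction $\nu/C$ of the box used for the coarse list. A convex subset of a box with this volume fraction contains a translate of the box scaled by $\nu/C$. To see this, map the box to the unit cube. The semi-axes of the subset's John ellipsoid are then bounded, and their product is at least $\nu/C$.

Hence, for a power of two $\alpha$ of order $\nu/C$, every translate of $(K'+\eta\mathbb B)/8$ meets the coarse grid. Condition (8) implies $\nu\ge1/E$, so $\alpha\ge\delta$ when $c_1$ is small.

Fix $y\in K'$. There are a point $z\in\frac34y+\frac18z_0+\frac18K'$ and a coarse point $x$ with $\|z-x\|\le\eta$. Round $z$ to a point $\lambda$ of the fine grid through $x$. Then $\lambda-z\in\delta Q$ and $\|\lambda-z\|\le\eta$. Consequently

$$
\lambda\in\tfrac34y+\tfrac14K'\subseteq K', \tag{9}
$$

and $(x,\lambda)$ is on the fine list.

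The affine function $\ell=\sum_i\ell_i$ satisfies $\ell(c)\ge F^\star$, and $\ell\le F^\star+2E$ on $c+Q_0$. By symmetry of the box, $\ell\ge F^\star-CE$ on $c+Q$. Thus $\sum_ig_i(\lambda)=F(\lambda)-\ell(\lambda)\le CE$, which bounds both pooled sums. By (7) and (8),

$$
U(\lambda)\le F(\lambda)+CL\sqrt E\,\nu^{-m}\le F^\star+E'.
$$

Finally, fix a direction and let $y$ be each of the two extreme points of $K'$ in that direction. By (9), the resulting prices are separated by at least half the width of $K'$. By (5), this is at least a quarter of the width of $K(E')$. ∎

Without the factor $\nu^{-m}$, every round would take a square root of the level. The next lemma shows that this factor costs only a bounded number of rounds in total.

**Lemma 2.** After $t$ sampling rounds, some level $E_t\le M^{C2^{-t}}L^C$ is resolved.

*Proof.* Let $E_0=2M$. Let $E_{t+1}$ be the smallest level in $[1,E_t]$ that satisfies (8) for $E=E_t$, or $E_t$ itself if there is none. Let $\nu_t$ be the corresponding ratio. Either $E_{t+1}$ or $E_{t+1}/2$ violates (8). By (5), halving $E'$ decreases $\nu$ by a factor of at most $2^m$. Hence $b_t=\log E_t>0$ satisfies

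$$
b_{t+1}\le\tfrac12b_t+m\log(1/\nu_t)+\log(CL). \tag{10}
$$

Let $\rho_j(t)$ be the largest radius of a $j$-dimensional ball contained in $K(E_t)$. The numbers $x_j(t)=\log(8\kappa/\rho_j(t))$ are nonnegative and nondecreasing in $t$. By John's theorem, for every $\eta>0$ the volume of $K(E_t)+\eta\mathbb B$ is within a constant factor of $\prod_j\max\{\rho_j(t),\eta\}$. Therefore

$$
\log(1/\nu_t)\le C+\sum_j\Big[\min\{x_j(t+1),2mb_t\}-\min\{x_j(t),2mb_t\}\Big].
$$

Define

$$
\Psi_t=\sum_{j=1}^m\min\{x_j(t)/b_t,\,2m\}\in[0,2m^2].
$$

Since $b_{t+1}\le b_t$, the sequence $\Psi_t$ is nondecreasing and $\log(1/\nu_t)\le C+b_t(\Psi_{t+1}-\Psi_t)$. Substitution in (10) gives

$$
b_{t+1}\le\tfrac12b_t\,e^{2m(\Psi_{t+1}-\Psi_t)}+\log(CL).
$$

The exponential factors telescope, so $b_t\le e^{4m^3}\big(2^{-t}b_0+2\log(CL)\big)$. ∎

In a *full round*, for each level, every subsystem is asked at all points in $c+2Q$ of the grid through $c$ with steps $\delta_1w_j$. This fits into $B$ bits with $\delta_1=C(L^2/B)^{1/m}$. The exact values of $F$ are tabulated. The coordinator also solves the linear program for the cheapest feasible combination of the bids received.

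**Lemma 3.** Let $E$ be resolved and let $\delta_1$ be below a small constant. A full round resolves all levels in $[C_4\delta_1E,E]$. Its linear program has a solution of cost at most $-F^\star+C_4\delta_1E$.

*Proof.* For a level $E'$ in this range, $K(E'/2)/4$ contains a translate of $\delta_1Q$. Every set in (9) thus contains a grid point, and the first claim follows as in Lemma 1.

Let $\widetilde F\le F$ be defined like $F$, using only the bids received. It equals $F$ on the grid. Choose $\mu=C\delta_1\le1/4$ with $\mu Q_0\supseteq\delta_1Q$. For any $y\in c+2Q$, the set $(1-\mu)y+\mu(c+Q_0)$ contains a grid point $\lambda$. By convexity and (6),

$$
F(\lambda)=\widetilde F(\lambda)\le(1-\mu)\widetilde F(y)+\mu(F^\star+2E). \tag{11}
$$

If $y$ is on the boundary of $c+2Q$, then $\lambda\notin c+Q$. In that case (6) and (11) give $\widetilde F(y)>F^\star$. The convex set $\{\widetilde F\le F^\star\}$ contains $\lambda^\star$, so it lies inside $c+2Q$. Since $F(\lambda)\ge F^\star$, (11) now yields $\inf\widetilde F\ge F^\star-4\mu E$. The second claim follows by linear programming duality. ∎

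*Proof of Theorem 2 ii).* Run $t$ sampling rounds and then $s$ full rounds. For $B\ge L^C$ with $C$ large, the product of $4C_4\delta_1$ and the power of $L$ in Lemma 2 is at most $B^{-1/(2m)}$. Each of the first $s-1$ full rounds multiplies the resolved level by at most $2C_4\delta_1$, unless the lowest level is reached. The last linear program therefore has cost at most $-F^\star+\tau/2$. The restriction to bids accounts for the other $\tau/2$. ∎

## V. Worst-Case Example

This section proves Theorem 1. The instance is a microgrid with producers, consumers and one power balance, so $m=1$, $A_i=1$ and $\mathcal P_i=[-1,1]$. For larger $m$, take $A_i=I$ and $\mathcal P_i=\mathbb B$, and apply the argument to the first coordinate.

We construct a random instance on which every deterministic protocol succeeds with probability below $1/2$. This suffices, because the random choices of a protocol can be fixed.

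### A. Models of the subsystems

Each subsystem has a nondecreasing supply curve $\sigma_i:[0,1)\to[-1,1]$ and the convex cost

$$
J_i(\Theta)=\tfrac12\int_0^1\max\{\Theta-\sigma_i(\lambda),0\}\,d\lambda\ \in[0,1].
$$

Let $N=C_0r^3B$ for a large integer $C_0$, and let $u=N^{-3(r+1)}$. The producers form groups $G_1,\dots,G_{r+1}$ of sizes $k_1,\dots,k_{r+1}$. Producer $i\in G_j$ has a private table of entries $\xi_{i,v}$, for $0\le v<N^j$. All entries are independent, and those of $G_j$ are uniform on $\{0,\dots,q_j-1\}$. The supply curve is

$$
\sigma_i(\lambda)=u\,(q_jv+\xi_{i,v})\qquad\text{for }\lambda\in[vN^{-j},(v+1)N^{-j}).
$$

We set $k_{r+1}=q_{r+1}=1$. For $j\le r$ there are two cases.

- *Case I: $M^{2^{1-r}}\ge N^8$.* Put $q_j=2$, $k_r=\lfloor M^{2^{1-r}}/N^4\rfloor$, and $k_j=N^4k_{j+1}^2$ for $j<r$. Then $k_r\ge N^4$ and $k_1\le M/N^4$.
- *Case II: $M^{2^{1-r}}<N^8$.* Put $k_j=1$ and $q_j=N^{3(r+1-j)}$.

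In both cases $0\le\sigma_i\le1$, and there are at most $M/2$ producers. The remaining $M_{\mathrm c}$ subsystems are consumers. They know only the total demand $\beta$ and have $\sigma_i\equiv-\beta/M_{\mathrm c}$.

### B. The coordination problem

Draw independent uniform digits $\pi_1,\dots,\pi_{r+1}\in\{0,\dots,N-1\}$, and put

$$
v_0=0,\qquad v_j=Nv_{j-1}+\pi_j,\qquad S_j=\sum_{i\in G_j}\xi_{i,v_j}.
$$

For $j=0,\dots,r+1$, *experiment $j$* runs the protocol with the demand

$$
\beta_j=u\sum_{l\le j}(k_lq_lv_l+S_l)+u\sum_{l>j}k_lq_lN^{l-j}v_j .
$$

This demand depends only on the first $j$ digits and the tables of the first $j$ groups. Moreover, $\beta_{j+1}-\beta_j=u\Delta_j$, where

$$
0\le\Delta_j=\pi_{j+1}\sum_{l>j}k_lq_lN^{l-j-1}+S_{j+1}\le2Nk_{j+1}q_{j+1}. \tag{12}
$$

The hard instance is experiment $r+1$. Let $\lambda^\circ=(v_{r+1}+\frac12)N^{-r-1}$ and $\Theta_i^\circ=\sigma_i(\lambda^\circ)$. Then $\sum_i\Theta_i^\circ=0$. Every $\sigma_i$ is constant on the interval of length $N^{-r-1}$ centered at $\lambda^\circ$. So $\partial J_i(\Theta_i^\circ)$ contains all numbers within $N^{-r-1}/4$ of $\lambda^\circ/2$. It follows that $\Theta^\circ$ is optimal, and that every feasible $\Theta$ has

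$$
\text{gap}\ \ge\ \tfrac14N^{-r-1}\sum_i|\Theta_i-\Theta_i^\circ|. \tag{13}
$$

The sum $S_j$ fluctuates by much more than $\Delta_j$, so it conceals the next digit. To disclose $S_j$, the group $G_j$ must first learn $\pi_j$. This allows only one digit to be found per round.

To make this precise, let $T_j$ be the record of all replies in rounds $1,\dots,j$. For $i\in G_j$, let $\mathcal R_i$ be the set of tables that are consistent with the replies of $i$ in $T_j$. In Case I, call $i$ *biased* if the mean of $\xi_{i,v_j}$ over $\mathcal R_i$ lies outside $[\frac14,\frac34]$. Call $G_j$ *exposed* if more than half of its members are biased. The following lemma is proved in the Appendix.

**Lemma 4.** Let $C_0$ be large. The distributions of $(\pi,T_r)$ in experiments $r$ and $r+1$ differ by at most $1/20$ in total variation. In Case I, $G_r$ is exposed in experiment $r+1$ with probability at most $3/20$.

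### C. Proof of Theorem 1

*Case II.* The member of $G_{r+1}$ has no private data, so its output is a function of $T_r$. In experiment $r$ this output is independent of $\pi_{r+1}$. It is therefore at distance less than $u/2$ from $uv_{r+1}$ with probability at most $1/N$. In experiment $r+1$ this probability is at most $1/N+1/20$. Outside that event, (13) shows that the allocation is infeasible or has gap at least $N^{-4r-4}/8$.

*Case I.* We use the Kolmogorov–Rogozin inequality [18] in the following form. Suppose that, among finitely many independent finite-valued random variables, at least $n$ take no single value with probability above $7/8$. Then their sum takes no value with probability above $C/\sqrt n$.

Write $k=k_r$. Let $\mathcal S$ be the event that the allocation is feasible and that fewer than $k/64$ members of $G_r$ have $|\Theta_i-\Theta_i^\circ|\ge u/2$.

Fix $\pi_1,\dots,\pi_r$ and all tables outside $G_r$. First consider a *fixed* demand $\beta$, with the tables of $G_r$ uniform. Condition on a record $T_r$ for which $G_r$ is not exposed. The tables of $G_r$ are then independent and uniform on the sets $\mathcal R_i$, and all outputs outside $G_r$ are fixed. Call $i\in G_r$ *rigid* if $\Theta_i$ takes one value with probability above $7/8$.

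If at least $k/4$ members are not rigid, the power balance holds with probability at most $C/\sqrt k$. Otherwise at least $k/4$ members are both rigid and unbiased. For each of them, $\Theta_i^\circ$ takes two values at distance $u$, each with probability at least $1/4$. Hence $|\Theta_i-\Theta_i^\circ|\ge u/2$ with probability at least $1/8$, independently over $i$. Chebyshev's inequality bounds the probability of $\mathcal S$ by $128/k$. So, for every fixed $\beta$,

$$
\Pr(\mathcal S\text{ and }G_r\text{ is not exposed})\le C/\sqrt k. \tag{14}
$$

In experiment $r+1$, the number $\beta/u$ equals $S_r+\pi_{r+1}$ plus a fixed constant. Except with probability $1/(4N)$, we have $|S_r-k/2|\le\sqrt{Nk}$. This leaves at most $2\sqrt{Nk}+N+1$ possible demands. Given the tables, each has probability at most $1/N$. Summing (14) over these demands and using Lemma 4 gives

$$
\Pr(\mathcal S)\le\frac3{20}+\frac1{4N}+\frac{2\sqrt{Nk}+N+1}{N}\cdot\frac C{\sqrt k}<\frac12 .
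$$

Outside $\mathcal S$, (13) shows that the allocation is infeasible or has gap at least $kN^{-4r-4}/512$.

In both cases $\tau\ge M^{2^{1-r}}N^{-4r-12}/1024$. Since $N=C_0r^3B$, Theorem 1 follows. ∎

**Remark 1.** The costs above are piecewise affine. Replacing $J_i$ by $(1-\epsilon)J_i+\epsilon\Theta^2$ changes every gap by at most $2\epsilon M$. Theorem 1 therefore also holds for scalar, strictly convex, piecewise quadratic value functions, which belong to the class treated in [1].

## VI. Conclusion

A single round of short messages leaves a gap nearly proportional to the size of the system. The long messages of a one-round scheme therefore cannot be removed by any encoding. Long sequences of iterations are not needed either. With individually randomized prices, about $\log\log M$ rounds bring the total loss below the cost range of one subsystem, and no protocol does substantially better.

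The results concern communication and near-optimal allocations, and no claim is made about the coordinator's running time. The constants grow quickly with $m$. For $m>1$, the exact constant in the exponent of $M^{\Theta(2^{-r})}$ remains open.

## Appendix

*Proof of Lemma 4.* For $1\le j\le r$, let $W_j$ consist of all digits $\pi$, the tables outside $G_j$, the demand and $T_j$. Let $W_0$ consist of all digits and all tables. Let $\varepsilon_j$ be the total variation distance between the distributions of $W_j$ in experiments $j$ and $j+1$. Then $\varepsilon_0=0$.

*Step 1: a recursion.* Fix $1\le j\le r$. Given the demand and the other tables, the tables of $G_j$ that produce a possible record $T_j$ form the product $\prod_{i\in G_j}\mathcal R_i$. Let $p$ be the distribution of $S_j$ when the tables are uniform on this product.

Fix a value of $W_j$. In experiment $j$, its demand arises exactly when $S_j$ equals a certain number $s$. In experiment $j+1$, it arises exactly when $S_j=s-\Delta_j$. The two probabilities of this value of $W_j$ are therefore $w\,p(s)$ and $w\,p(s-\Delta_j)$, with the same factor $w$. Writing $\mathbb E_j$ for expectation in experiment $j$, we obtain

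$$
\varepsilon_j=\mathbb E_j\varphi,\qquad\varphi=\max\Big\{1-\frac{p(S_j-\Delta_j)}{p(S_j)},\,0\Big\}\in[0,1].
$$

For $i\in G_j$, the set $\mathcal R_i$ is determined by $T_{j-1}$ and the table of $i$. Hence $\varphi$ is a function of $W_{j-1}$, and $\varepsilon_j\le\varepsilon_{j-1}+\mathbb E_{j-1}\varphi$.

In experiment $j-1$ the demand does not depend on the tables of $G_j$. Given the digits, the other tables and $T_j$, the sum $S_j$ thus has distribution $p$. Therefore

$$
\varepsilon_j\le\varepsilon_{j-1}+\mathbb E_{j-1}\,d_{\mathrm{TV}}\big(p,\ p(\cdot-\Delta_j)\big). \tag{15}
$$

*Step 2: the relevant entries stay almost uniform.* Work in experiment $j-1$. Fix $i\in G_j$, the digits $\pi_1,\dots,\pi_{j-1}$ and all tables except that of $i$. The possible sets $\mathcal R_i$ partition the tables of $i$ into at most $2^{rB}$ parts. On average, the entropy of the table given $\mathcal R_i$ is therefore within $rB$ of its maximum.

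By subadditivity of entropy, the deficits of the individual entries sum to at most $rB$ on average. The digit $\pi_j$ is independent of $T_j$ and selects one of $N$ entries. The expected deficit of $\xi_{i,v_j}$ is thus at most $rB/N$. By Pinsker's inequality, its distribution over $\mathcal R_i$ has expected distance at most $\zeta=\sqrt{rB/N}$ from the uniform distribution.

*Step 3: the shift is small.* In Case II, Step 2 and (12) bound the last term of (15) by $2\zeta+2/N^2$.

In Case I, two applications of Markov's inequality show that $G_j$ is exposed in experiment $j-1$ with probability at most $8\zeta$. If it is not exposed, the Kolmogorov–Rogozin inequality gives $\max p\le C/\sqrt{k_j}$. A sum of independent bits has a unimodal distribution, so a shift by one changes $p$ by $\max p$ in total variation. By (12), $\Delta_j\le4\sqrt{k_j}/N$. The last term of (15) is hence at most $8\zeta+C/N$.

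In both cases, for large $C_0$ and all $j\le r$,

$$
\varepsilon_j\le r(8\zeta+C/N)\le1/20 .
$$

This proves the first claim. The event that $G_r$ is exposed is determined by $W_{r-1}$, and also by $W_r$. Its probability in experiment $r+1$ is at most $8\zeta+\varepsilon_{r-1}+\varepsilon_r\le3/20$. ∎
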